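# A nested accelerated gradient method for curved valleys whose negative curvature is bounded by the gradient norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a function whose Hessian has norm at most $M$ and is bounded below by $-(\gamma+t\|\nabla f\|)I$. Rosenbrock's function and regular penalty functions satisfy the lower bound with constants independent of the steepness of the valley. Let $\delta$ bound the initial optimality gap, let $\ell=\gamma+t\varepsilon$, and suppose $\varepsilon^2/\delta\le\ell\le M$. Given $M,\gamma,t$, a nested accelerated method finds a point with $\|\nabla f\|\le\varepsilon$ in $\widetilde O(\sqrt{M\ell}\,\delta\varepsilon^{-2})$ gradient evaluations, in any dimension. For $\gamma=0$ the order is $\varepsilon^{-3/2}$. In high dimension no deterministic first-order method does better, apart from logarithms. If $\gamma=0$ and $f$ is gradient dominated, we obtain Nesterov's accelerated rates, up to logarithms and a factor measuring the length of the valley. This includes smooth convex functions written in unknown regular $C^2$ coordinates, with a bounded level set. For these the objective gap falls below $\varepsilon$ in $O(\varepsilon^{-1/2})$ evaluations.

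**Keywords:** Unconstrained optimization; Curved valley; Acceleration; Hidden convexity; Evaluation complexity

## 1 Introduction

We are concerned with the problem

$$\min_{x\in R^n}f(x),\tag{1}$$

where $f\in C^2$ and $f^*=\inf f$ is finite. Write $g=\nabla f$, $g_k=g(x_k)$ and $f_k=f(x_k)$, and let $\delta\ge f(x_0)-f^*$. Norms are Euclidean, logarithms are to base 2, and $C$ denotes absolute constants. The notation $\widetilde O$ hides logarithmic factors.

Narrow curved valleys are the usual reason for using the nonmonotone techniques introduced by Grippo et al. [2]. Wang, Ding and Qu [1] combine such a technique with a radius proportional to $\|g_k\|$ and a BFGS update of Li–Fukushima type [3]. That update adds $t_k\|g_k\|d_k$ to the gradient difference, so its positive definite matrices imitate $\nabla^2f+t_k\|g_k\|I$. This points to the class of functions for which such a shift is enough:

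$$\nabla^2f(x)+\bigl(\gamma+t\|g(x)\|\bigr)I\succeq0.\tag{2}$$

Condition (2) is a one-sided form of the smoothness condition in [4]. It allows the valley to bend and its walls to be arbitrarily steep. We ask how many gradients are needed to cross such a valley when $\|\nabla^2f\|\le M$.

For $t=0$, Carmon et al. [5] reach $\|g\|\le\varepsilon$ in $\widetilde O(\sqrt{M\gamma}\,\delta\varepsilon^{-2})$ evaluations. For $t>0$, their bound must be applied with $\gamma+t\sup\|g\|$ in place of $\gamma$, and it stays of order $\varepsilon^{-2}$. The orders $\varepsilon^{-7/4}$ and $\varepsilon^{-5/3}$ in [6] need Lipschitz higher derivatives. The Polyak–Łojasiewicz (PL) inequality alone does not permit acceleration [7]. Acceleration is known under conditions on the direction to the minimizers, such as quasar-convexity and its relatives [8, 9].

An important case of (2) is a convex function in unknown curved coordinates, often called *hidden convex*. Nesterov and Polyak [10] treat such functions using Hessians, and [11] uses linearizations of the coordinate map. With gradients of $f$ alone, the best bound we know for objective gap $\varepsilon$ is the $\widetilde O(1/\varepsilon)$ of Fatkhullin et al. [12]. Their setting also allows constraints and less regular maps.

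We prove the following, for a method that is given $M,\gamma,t$.

- For $\varepsilon^2/\delta\le\gamma+t\varepsilon\le M$, it needs $\widetilde O(\sqrt{M(\gamma+t\varepsilon)}\,\delta\varepsilon^{-2})$ gradients (Theorem 3.1). Thus only the negative curvature permitted at gradient norm $\varepsilon$ enters the bound.
- For $\gamma=0$, gradient domination or the PL inequality yields accelerated global rates (Theorem 3.2).
- For a convex function in regular $C^2$ coordinates, the logarithmic overhead disappears (Theorem 3.3).
- The leading terms in Theorems 3.1 and 3.2 are optimal up to logarithms among deterministic first-order methods in high dimension (Theorem 4.1 and Remark 4.1).

The difficulty is that momentum carries the iterates up the walls, where the gradient and the negative curvature are both large. We show that an accelerated proximal iteration within a radius $r$ tolerates this for about $q=(tr)^{-2}$ steps. Each step is a problem of the same kind within the radius $r/q$, where many more steps are tolerated. The resulting recursion has doubly logarithmic depth and loses only a constant factor per level.

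Several ingredients are borrowed. The relative error test and the accelerated proximal iteration are those of Monteiro and Svaiter [13]. Accumulating regularizers to make a gradient small comes from [14, 15]. Nesting accelerated iterations is familiar from multilevel preconditioning [16].

Section 2 states the method and Sect. 3 analyzes it. Section 4 proves the lower bound, and Sect. 5 concludes.

## 2 New algorithm

We call $x$ a *$\lambda$-step for $\phi$ from $c$* if

$$\|\nabla\phi(x)+\lambda(x-c)\|\le\tfrac{\lambda}{2}\|x-c\|.\tag{3}$$

Level $j\ge0$ of the recursion has a length $K_j$ and a radius $\Delta_j$:

$$K_j=15\cdot2^{3^j},\qquad \Delta_j=\frac{2^{-(3^j-1)/2}}{20000\,t}.$$

They satisfy

$$\Delta_{j+1}=15\Delta_j/K_j,\qquad K_j(t\Delta_j)^2=7.5\cdot10^{-8}.\tag{4}$$

The radii are not imposed as constraints. The analysis shows that they bound the distances to the solutions of the subproblems.

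**Algorithm 2.1** (Inner procedure $P_j(\phi,c,\lambda)$)

Step 1. If $\lambda\ge4M$, return $c-\nabla\phi(c)/\lambda$. Such a call is *terminal*. Otherwise set
$$\psi=\phi+\tfrac\lambda2\|\cdot-c\|^2,\qquad q=\min\bigl\{K_j,\lceil60\sqrt{M/\lambda}\,\rceil\bigr\},\qquad\Lambda=q^2\lambda,\qquad N=199q.$$

Step 2. Set $w_0=P_j(\psi,c,9\lambda)$ and $v_0=c$.

Step 3. Let $A_i=(q+i)^2/(4\Lambda)$ and $a_i=A_{i+1}-A_i$. For $i=0,\dots,N-1$, compute
$$y_i=\frac{A_iw_i+a_iv_i}{A_{i+1}},\qquad w_{i+1}=P_{j+1}(\psi,y_i,\Lambda),\qquad v_{i+1}=v_i-a_i\nabla\psi(w_{i+1}).$$

Step 4. Return $P_j(\psi,w_N,9\lambda)$.

We always have $q\ge30$. Each nested call multiplies $\lambda$ by at least 9, so the recursion is finite. No descent test is applied to the inner iterates.

**Algorithm 2.2** (Nested accelerated method)

Step 0. Given $x_0$, $M$, $\gamma$, $t$ and $\varepsilon>0$, set $k=0$.

Step 1. Stop if $\|g_k\|\le\varepsilon$.

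Step 2. Set $\lambda_k=40000(\gamma+t\|g_k\|)$ and $\phi_k=f+\frac{\lambda_k}{16}\|\cdot-x_k\|^2$.

Step 3. Set $x_{k+1}=P_0(\phi_k,x_k,\lambda_k)$, increase $k$ by one and return to Step 1.

**Assumption 2.1** Let $M,t>0$ and $\gamma\ge0$. Let $L(x_0)=\{x: f(x)\le f(x_0)\}$, and let $\Omega$ be the set of points within distance $1/t$ of $L(x_0)$.

H1. $\|\nabla^2f(x)\|\le M$ on $\Omega$.

H2. Inequality (2) holds on $\Omega$.

The assumption remains true if $\gamma$ or $t$ is increased.

*Remark 2.1* Let $f=h\circ F$, where $h:R^m\to R$ is convex and $C^2$. Suppose that $\|F'(x)^Tu\|\ge\sigma\|u\|$ for all $u$, and $\|F''(x)\|\le\beta$. Then $\|\nabla h\|\le\|g\|/\sigma$ and $\nabla^2f\succeq-\beta\|\nabla h\|I$. Hence (2) holds with $\gamma=0$ and $t=\beta/\sigma$.

If $u^*$ minimizes $h$, convexity also gives $f(x)-f^*\le\sigma^{-1}\|F(x)-u^*\|\,\|g(x)\|$. If $h$ is $\mu_h$-strongly convex, then $f$ satisfies the PL inequality with constant $\sigma^2\mu_h$.

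*Remark 2.2* For $f=\rho(x_2-x_1^2)^2+(1-x_1)^2$ we have $\nabla^2f\succeq-2|\partial_2f|\,I$. So (2) holds with $\gamma=0$ and $t=2$ for every $\rho>0$.

Next let $f=e+\frac\rho2\|F\|^2$, with $F$ as in Remark 2.1, $\|\nabla e\|\le e_1$ and $\|\nabla^2e\|\le e_2$. Then $\rho\sigma\|F\|\le\|g\|+e_1$. So (2) holds with $\gamma=e_2+\beta e_1/\sigma$ and $t=\beta/\sigma$, again independently of $\rho$.

## 3 Convergence analysis

Assumption 2.1 is in force throughout this section. Let $\mathcal B$ be a closed ball of radius $1/(100t)$ centered in $L(x_0)$. Thus $t\|x-z\|\le1/50$ for $x,z\in\mathcal B$.

We first turn (2) into a two-point inequality, of the kind that defines primal lower nice functions [17]. It involves the gradient at one endpoint only, although the gradient may be far larger between the two points.

**Lemma 3.1** *For all $x,z\in\mathcal B$,*

$$f(z)\ge f(x)+g(x)^T(z-x)-\bigl(\gamma+t\|g(x)\|\bigr)\|z-x\|^2.\tag{5}$$

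*Proof* Put $s=\|z-x\|$. Let $\mathcal K$ be the set of $C^1$ curves $\eta:[0,1]\to R^n$ from $x$ to $z$ with $\|\eta'\|\le\sqrt2\,s$. It is a nonempty closed convex subset of $C^1$, and its curves lie in $\Omega$.

Fix $\varsigma>0$. Map $\eta\in\mathcal K$ to the solution $\zeta$ of

$$\zeta''=t\|\eta'\|^2\frac{g(\eta)}{\|g(\eta)\|+\varsigma},\qquad\zeta(0)=x,\quad\zeta(1)=z.$$

Then $\|\zeta''\|\le2ts^2$, and the mean of $\zeta'$ is $z-x$. Hence

$$\|\zeta'-(z-x)\|\le ts^2\le s/50,$$

so $\zeta\in\mathcal K$. The map is continuous, and its image is relatively compact by the Arzelà–Ascoli theorem. Schauder's theorem gives a fixed point $\eta$.

Since $\|g\|^2/(\|g\|+\varsigma)\ge\|g\|-\varsigma$, H2 yields

$$(f\circ\eta)''=\eta'^T\nabla^2f(\eta)\eta'+g(\eta)^T\eta''\ge-2(\gamma+t\varsigma)s^2.$$

Therefore $f(z)\ge f(x)+g(x)^T\eta'(0)-(\gamma+t\varsigma)s^2$. Use $\|\eta'(0)-(z-x)\|\le ts^2$ and let $\varsigma\to0$. □

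Call $\phi$ *admissible* if, for all $x,z\in\mathcal B$,

$$\phi(z)\ge\phi(x)+\nabla\phi(x)^T(z-x)-t\|\nabla\phi(x)\|\,\|z-x\|^2.\tag{6}$$

Let $\phi$ be admissible, $c\in\mathcal B$ and $\psi=\phi+\frac\lambda2\|\cdot-c\|^2$. Since $t\|\nabla\phi\|\le t\|\nabla\psi\|+\lambda/50$ on $\mathcal B$, we get

$$\psi(z)\ge\psi(x)+\nabla\psi(x)^T(z-x)+\bigl(\tfrac\lambda3-t\|\nabla\psi(x)\|\bigr)\|z-x\|^2.\tag{7}$$

In particular, $\psi$ is admissible. Starting from (5), the same calculation shows that $f+\frac{\lambda}2\|\cdot-c\|^2$ is admissible when $\lambda\ge3\gamma$.

Now let $x$ be a $\Lambda$-step for $\psi$ from $y$, and put $G=\nabla\psi(x)$. By (3), $\frac\Lambda2\|x-y\|\le\|G\|\le\frac{3\Lambda}2\|x-y\|$. Squaring (3) gives $2\Lambda G^T(y-x)\ge\|G\|^2+\frac34\Lambda^2\|x-y\|^2$. Thus

$$\|x-y\|\le\frac{2\|G\|}{\Lambda},\qquad G^T(y-x)\ge\frac{2\|G\|^2}{3\Lambda}.\tag{8}$$

**Lemma 3.2** *Let $\psi$ be admissible and let $p$ minimize it on $\mathcal B$. Let $y\in\mathcal B$, $D=\|y-p\|$ and $\Lambda>0$.*

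(i) *A minimizer $p'$ of $\psi+\frac\Lambda2\|\cdot-y\|^2$ on $\mathcal B$ satisfies*
$$\|p'-y\|^2\le\|w-y\|^2+\tfrac2\Lambda\bigl(\psi(w)-\psi(p)\bigr)\quad\text{for all }w\in\mathcal B.$$
*In particular, $\|p'-y\|\le D$.*

(ii) *If $x\in\mathcal B$ is a $\Lambda$-step for $\psi$ from $y$, then $\|\nabla\psi(x)\|\le2\Lambda D$ and $\psi(x)-\psi(p)\le\frac\Lambda2D^2$.*

*Proof* For (i), compare the values at $p'$ and $w$, and use $\psi(p')\ge\psi(p)$. For (ii), put $G=\nabla\psi(x)$. By (6) and (8),

$$\begin{aligned}0\le\psi(x)-\psi(p)&\le G^T(x-y)+\|G\|D+\tfrac1{50}\|G\|\bigl(\|x-y\|+D\bigr)\\&\le-0.6\|G\|^2/\Lambda+1.02\|G\|D.\end{aligned}$$

Nonnegativity of the last expression bounds $\|G\|$. Maximizing it over $\|G\|$ bounds the gap. □

A call $P_j(\phi,c,\lambda)$ is *regular* if the following three conditions hold.

(a) The function $\phi$ is admissible, and $\phi-f$ is a sum of terms $\frac{\lambda'}2\|\cdot-c'\|^2$ with $c'\in\mathcal B$. The weights $\lambda'$ are positive and total at most $\lambda/8$.

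(b) The function $\psi=\phi+\frac\lambda2\|\cdot-c\|^2$ has a stationary point $p$. With $r=\|p-c\|$, the closed ball $B(c,12r)$ lies in the interior of $\mathcal B$.

(c) The call is terminal, or $r\le\Delta_j$.

**Lemma 3.3** *A regular call returns a $\lambda$-step $x$ for $\phi$ from $c$, and $\|x-c\|\le2r$.*

*Proof* We use induction on the least integer $\nu\ge0$ with $9^\nu\lambda\ge4M$.

In a terminal call, $\nabla\phi$ is Lipschitz on $\mathcal B$ with constant $M+\lambda/8\le\lambda/2$. Since $\|\nabla\phi(p)\|=\lambda r$, we get $\|x-c\|=\|\nabla\phi(c)\|/\lambda\le\frac32r$. So $x\in\mathcal B$. The left side of (3) equals $\|\nabla\phi(x)-\nabla\phi(c)\|$, and (3) follows.

Now let the call be nonterminal. By (7),

$$\psi(z)-\psi(p)\ge\tfrac\lambda3\|z-p\|^2\qquad(z\in\mathcal B).\tag{9}$$

Every call made in Steps 2–4 satisfies (a). For such a call with center $y$, take $p'$ from Lemma 3.2(i) and put $r'=\|p'-y\|$. Condition (b) holds whenever $B(y,12r')\subset B(c,12r)$, because $p'$ is then an interior minimizer.

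*Step 2.* Here $y=c$ and $r'\le r$, so the call is regular. Lemma 3.2(ii) gives $\psi(w_0)-\psi(p)\le\frac92\lambda r^2$.

*Step 3.* Define

$$E_i=A_i\bigl(\psi(w_i)-\psi(p)\bigr)+\tfrac12\|v_i-p\|^2.$$

Since $A_0=1/(4\lambda)$, we have $E_0\le\frac{13}8r^2$. We prove by induction on $i\le N$ that $w_i\in\mathcal B$ and

$$E_i\le\tfrac{13}8r^2+10800\,i\,t^2r^4.$$

By (4), (c) and $N\le199K_j$, this bound is at most $2r^2$. It therefore implies

$$\psi(w_i)-\psi(p)\le2r^2/A_i,\qquad\|v_i-p\|\le2r.\tag{10}$$

Put $\tau_i=a_i/A_{i+1}$. Direct calculation gives $\tau_i\le2/q\le1/15$ and $a_i^2\le A_{i+1}/\Lambda$. From (9), (10) and $A_i\ge1/(4\lambda)$,

$$\|w_i-p\|\le5r,\qquad\|y_i-p\|\le5r,\qquad\|y_i-w_i\|\le7\tau_ir\le14r/q.\tag{11}$$

Lemma 3.2(i) with $w=w_i$ gives $r'^2\le(196+16)r^2/q^2$. Thus $r'\le15r/q\le r/2$. Since $\|y_i-c\|\le6r$, condition (b) holds for the call that computes $w_{i+1}$.

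If $q=K_j$, then $r'\le\Delta_{j+1}$ by (4). Otherwise $\Lambda\ge4M$. So this call is regular, and $w_{i+1}\in\mathcal B$ is a $\Lambda$-step for $\psi$ from $y_i$.

Put $G=\nabla\psi(w_{i+1})$. Apply (6) to $\psi$ at $w_{i+1}$, once with $z=w_i$ and weight $A_i$, and once with $z=p$ and weight $a_i$. Expanding $\|v_{i+1}-p\|^2$, we obtain

$$E_{i+1}-E_i\le A_{i+1}G^T(w_{i+1}-y_i)+\tfrac12a_i^2\|G\|^2+t\|G\|S_i,\tag{12}$$

where $S_i=A_i\|w_{i+1}-w_i\|^2+a_i\|w_{i+1}-p\|^2$. By (11) and $A_i\tau_i^2\le a_i\tau_i$,

$$S_i\le2A_{i+1}\|w_{i+1}-y_i\|^2+(98\tau_i+50)a_ir^2.\tag{13}$$

By (8) and $t\|w_{i+1}-y_i\|\le1/50$, the first term of (13) contributes at most $0.08A_{i+1}\|G\|^2/\Lambda$ to (12). Also $98\tau_i+50\le60$ and $\frac23-0.08-\frac12\ge\frac1{12}$. Using (8) again and $a_i^2\le A_{i+1}/\Lambda$, we get

$$E_{i+1}-E_i\le-\tfrac1{12}(a_i\|G\|)^2+60tr^2(a_i\|G\|)\le10800\,t^2r^4.\tag{14}$$

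This completes the induction on $i$.

*Step 4.* Since $A_N=10^4/\lambda$, (9) and (10) give $D=\|w_N-p\|\le r/40$. The last call has $r'\le D$, so it is regular. By Lemma 3.2(ii) and (9), its output $x$ satisfies

$$\|\nabla\psi(x)\|\le18\lambda D\le0.45\lambda r,\qquad\|x-p\|\le4D\le r/10.$$

Hence $0.9r\le\|x-c\|\le1.1r$ and $\|\nabla\psi(x)\|\le\frac\lambda2\|x-c\|$. The last inequality is (3). □

**Lemma 3.4** *A call $P_0(\phi,c,\bar\lambda)$, together with the gradient at its output, uses at most*
$$C\bigl(1+\sqrt{M/\bar\lambda}\bigr)\log^6(2+M/\bar\lambda)$$
*gradient evaluations.*

*Proof* Gradients are evaluated only at the centers and outputs of terminal calls, so it suffices to count these calls. We may assume $\bar\lambda<4M$.

Let $J=\lceil\log_3\log(2+M/\bar\lambda)\rceil$. Then $K_J^2\bar\lambda\ge4M$, so all calls on level $J+1$ are terminal. A nonterminal call has $q\le62\sqrt{M/\lambda}$, so every call has $\lambda\le62^2M$.

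Let $W_j(\lambda)$ be the number of terminal calls generated by a call on level $j$ with parameter $\lambda$. We claim that

$$W_j(\lambda)\le62\cdot600^{J+1-j}\sqrt{M/\lambda}.$$

For a terminal call this holds because $W_j(\lambda)=1$. Otherwise

$$W_j(\lambda)=2W_j(9\lambda)+199q\,W_{j+1}(q^2\lambda),$$

and the claim follows by induction from $\frac23+\frac{199}{600}<1$. Finally, $600<3^6$ gives $600^J\le600\log^6(2+M/\bar\lambda)$. □

**Lemma 3.5** *The iterates of Algorithm 2.2 stay in $L(x_0)$. With $d_k=x_{k+1}-x_k$,*

$$\|d_k\|\le\frac{4\|g_k\|}{\lambda_k},\qquad\|g_{k+1}\|\le8\|g_k\|,\qquad f_k-f_{k+1}\ge\frac{\|g_{k+1}\|^2}{8\lambda_k}.$$

*Proof* Suppose $x_k\in L(x_0)$, and center $\mathcal B$ at $x_k$. Condition (a) holds because $\lambda_k/8\ge3\gamma$.

Let $p$ minimize $\psi=f+\frac{9}{16}\lambda_k\|\cdot-x_k\|^2$ on $\mathcal B$, and put $r=\|p-x_k\|$. By (5),

$$0\ge\psi(p)-\psi(x_k)\ge-\|g_k\|r+\tfrac12\lambda_kr^2.$$

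Hence $r\le2\|g_k\|/\lambda_k\le\Delta_0$, and the call is regular. Lemma 3.3 gives the bound on $d_k$ and

$$\|g_{k+1}+\tfrac98\lambda_kd_k\|\le\tfrac12\lambda_k\|d_k\|.$$

It follows that $\|g_{k+1}\|\le2\lambda_k\|d_k\|\le8\|g_k\|$ and $-g_{k+1}^Td_k\ge\frac58\lambda_k\|d_k\|^2$. In particular, $\gamma+t\|g_{k+1}\|\le\lambda_k/8$. Applying (5) at $x_{k+1}$, we get

$$f_k-f_{k+1}\ge\tfrac12\lambda_k\|d_k\|^2\ge\|g_{k+1}\|^2/(8\lambda_k).\qquad\square$$

**Theorem 3.1** (Global complexity) *Let Assumption 2.1 hold, and put $\ell=\gamma+t\varepsilon$. Algorithm 2.2 stops after at most*

$$C\Bigl(1+\sqrt{\frac M\ell}\Bigr)\Bigl(\frac{\delta\ell}{\varepsilon^2}+\log\Bigl(2+\frac{\|g_0\|}{\varepsilon}\Bigr)\Bigr)\log^6\Bigl(2+\frac M\ell\Bigr)\tag{15}$$

*gradient evaluations. If $\varepsilon^2/\delta\le\ell\le M$, this is $\widetilde O(\sqrt{M\ell}\,\delta\varepsilon^{-2})$.*

*Proof* The count resembles that for gradient-regularized Newton methods [18]. Suppose $\|g_0\|,\dots,\|g_K\|>\varepsilon$. Let $S$ be the number of indices $k<K$ with $\|g_{k+1}\|\ge\|g_k\|/2$.

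The function $s\mapsto s^2/(\gamma+ts)$ is increasing. By Lemma 3.5, each of these $S$ iterations therefore lowers $f$ by at least $\|g_k\|^2/(32\lambda_k)\ge\varepsilon^2/(C\ell)$. Hence $S\le C\delta\ell/\varepsilon^2$.

Moreover, $\varepsilon<\|g_K\|\le8^S2^{-(K-S)}\|g_0\|$, so $K\le4S+\log(\|g_0\|/\varepsilon)$. Every executed iteration has $\lambda_k\ge\ell$, and Lemma 3.4 bounds its cost. □

**Theorem 3.2** (Accelerated global rates) *Let Assumption 2.1 hold with $\gamma=0$.*

(i) *Suppose $f-f^*\le R\|g\|$ on $L(x_0)$, with $tR\ge1$. Algorithm 2.2 stops at a point with $f-f^*\le R\varepsilon$ within*

$$C\,tR\Bigl(\sqrt{\frac{M}{t\varepsilon}}+\log\Bigl(2+\frac{\|g_0\|}{\varepsilon}\Bigr)\Bigr)\log^6\Bigl(2+\frac{M}{t\varepsilon}\Bigr)$$

*evaluations. In terms of the gap $\varepsilon'=R\varepsilon$, the leading term is $\sqrt{tR}\,\sqrt{MR^2/\varepsilon'}$.*

(ii) *Suppose $\|g\|^2\ge2\mu(f-f^*)$ on $L(x_0)$. Put $R=\sqrt{\delta/(2\mu)}$, and suppose $1\le tR\le M/\mu$. Algorithm 2.2, run with $\gamma=\mu$, stops within*

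$$C\sqrt{tR}\,\sqrt{\frac M\mu}\;\log\Bigl(2+\frac{\|g_0\|}{\varepsilon}\Bigr)\log^6\Bigl(2+\frac M\mu\Bigr)$$

*evaluations.*

*Proof* Put $\varepsilon_i=2^i\varepsilon$. Stage $i$ runs from the first iterate with $\|g_k\|\le2\varepsilon_i$ to the first with $\|g_k\|\le\varepsilon_i$. There are at most $2\log(2+\|g_0\|/\varepsilon)$ nonempty stages. We apply Theorem 3.1 to each, with tolerance $\varepsilon_i$ and with the gap $\delta_i$ at its start.

In case (i), $\delta_i\le2R\varepsilon_i$. Apart from the last factor in (15), the stage costs at most $CtR(1+\sqrt{M/(t\varepsilon_i)})$. Summing over $i$ proves (i).

In case (ii), the PL inequality and $f-f^*\le\delta$ give $f-f^*\le R\|g\|$ on $L(x_0)$. Thus $\delta_i\le2\varepsilon_i\min\{R,\varepsilon_i/\mu\}$. Apart from the last factor in (15), the stage costs at most

$$C\Bigl(1+\sqrt{\frac{M}{\mu+t\varepsilon_i}}\Bigr)\Bigl(1+t\min\Bigl\{R,\frac{\varepsilon_i}\mu\Bigr\}\Bigr)\le C\Bigl(1+tR+\sqrt{\frac M\mu}+\sqrt{\frac{tRM}\mu}\Bigr).$$

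Here we used $\min\{R,\varepsilon_i/\mu\}\le\sqrt{R\varepsilon_i/\mu}$. The last term dominates because $1\le tR\le M/\mu$. □

The requirement $tR\ge1$ can always be met by increasing $t$. If $tR>M/\mu$, the usual bound for steepest descent is already smaller than the bound in (ii).

For hidden convex functions a single accelerated level is enough. The proof lets the reference point of the energy move with the iterate, an idea related to the control of metric distortion in Riemannian acceleration [19].

**Theorem 3.3** (Hidden convexity) *Let Assumption 2.1 hold. Let $f=h\circ F$, where $h:R^n\to R$ is convex and differentiable and $F:R^n\to R^n$ is $C^2$. Suppose that $\|F'(x)^{-1}\|\le1/\sigma$ and $\|F''(x)\|\le\beta$ on $\Omega$, and that $t\ge200\beta/\sigma$. If $K_0$ is replaced by $\infty$, then Theorems 3.1 and 3.2 hold without the factors $\log^6(\cdot)$.*

*Proof* All calls on level 1 are now terminal, so the count in Lemma 3.4 applies with $J=0$. In Lemma 3.3, the bound $q\le K_0$ was used to prove (10) and to check (c) on level 1. The latter check is now automatic. It remains to prove (10) for every $q\ge30$.

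Put $\theta=\beta/\sigma$ and

$$\pi(x)=x+F'(x)^{-1}\bigl(F(p)-F(x)\bigr).$$

Taylor's formula gives the first bound below. The second follows from $\pi'(x)u=-F'(x)^{-1}F''(x)[u,\pi(x)-x]$. For $x\in\mathcal B$,

$$\|\pi(x)-p\|\le\tfrac\theta2\|x-p\|^2,\qquad\|\pi'(x)\|\le2\theta\|x-p\|.\tag{16}$$

We claim that

$$\psi(p)\ge\psi(x)+\nabla\psi(x)^T(\pi(x)-x).\tag{17}$$

For the summand $f$ of $\psi$, this is the convexity of $h$. For a summand $\frac{\lambda'}2\|\cdot-c'\|^2$, the difference between the two sides is at least $\frac{\lambda'}2\|x-p\|^2(1-\theta\|x-c'\|)\ge0$, by (16). This proves (17).

Now define

$$\widetilde E_i=A_i\bigl(\psi(w_i)-\psi(p)\bigr)+\tfrac12\|v_i-\pi(w_i)\|^2.$$

Recall that $tr\le1/20000$. By (9) and (16), the bound $\widetilde E_i\le\frac74r^2$ implies (10), and hence (11) and the regularity of the next call. Likewise $\widetilde E_0\le1.63r^2$.

Repeat the derivation of (12), using (17) in place of (6) for the point $p$. Measure both $v_i$ and $v_{i+1}$ from $\pi(w_{i+1})$. The term $a_i\|w_{i+1}-p\|^2$ then disappears from $S_i$. The constant 60 in (14) becomes $98\tau_i\le196/q$. Thus

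$$\widetilde E_{i+1}-\widetilde E_i\le3\Bigl(\frac{196tr^2}{q}\Bigr)^2+\tfrac12\|v_i-\pi(w_{i+1})\|^2-\tfrac12\|v_i-\pi(w_i)\|^2.$$

We have $\|w_{i+1}-y_i\|\le2r'\le30r/q$. So $\|w_{i+1}-w_i\|\le44r/q$, and both points lie in $B(p,6r)$. By (16),

$$\|\pi(w_{i+1})-\pi(w_i)\|\le528\,\theta r^2/q\le r.$$

Since $\|v_i-\pi(w_i)\|\le2r$, the difference of the two squared terms is at most $1584\,\theta r^3/q$.

Over $199q$ steps, the two kinds of error total at most $0.002r^2$ and $0.08r^2$. Hence $\widetilde E_i\le\frac74r^2$ for all $i\le N$, by induction. □

Suppose in addition that $h$ is $C^2$ and attains its minimum, and that $L(x_0)$ is bounded. By Remark 2.1, we may take $\gamma=0$, and Theorem 3.2(i) applies. The gap $\varepsilon'$ is then reached in $O(\varepsilon'^{-1/2})$ gradients of $f$, without evaluating $h$ or $F$ separately. This is the optimal dimension-free order even for convex $f$ [20].

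## 4 A lower bound

We adapt the chain construction of Carmon et al. [21]. The additional requirement is that the gradient be large at every point of negative curvature.

Fix $U\in C^2(R)$ with the following properties:

- $U(0)=0$, and $U'(s)=s$ for $s\le\frac12$ and for $s\ge2$;
- $U'\ge0$ on $[\frac12,2]$, and $U'(1)=0$.

Put $b=\max|U''|\ge1$. For integers $T\ge m\ge1$ and $z\in R^T$, define

$$\Phi(z)=\frac12z_1^2+\frac m2\sum_{i=2}^T(z_i-z_{i-1})^2+\frac1m\sum_{i=1}^TU(z_i).$$

**Lemma 4.1** *If $\max_iz_i>\frac12$, then $\sqrt m\,\|\nabla\Phi(z)\|>1/600$.*

*Proof* Let $s$ be the first index with $z_s>\frac12$, and let $\eta=1/256$. Put

$$z_i^+=\max\{z_i,0\},\qquad\zeta_i=(1-\eta/m)^{\max\{i-s,0\}},\qquad\xi_i=\zeta_iz_i^+,\qquad w_i=\zeta_i\xi_i.$$

Define

$$X=\frac1m\sum_i\xi_i^2,\qquad S=\xi_1^2+m\sum_{i\ge2}(\xi_i-\xi_{i-1})^2+\frac1m\sum_iU'(z_i)w_i.$$

All terms of $S$ are nonnegative. We have

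$$\begin{aligned}(z_i-z_{i-1})(w_i-w_{i-1})&\ge(z_i^+-z_{i-1}^+)(w_i-w_{i-1})\\&=(\xi_i-\xi_{i-1})^2-z_i^+z_{i-1}^+(\zeta_i-\zeta_{i-1})^2.\end{aligned}$$

Also $(\zeta_i-\zeta_{i-1})^2\le2(\eta/m)^2\zeta_i\zeta_{i-1}$. Therefore

$$w^T\nabla\Phi(z)\ge S-2\eta^2X.$$

The equality $U'(z_i)w_i=\xi_i^2$ holds unless $\frac12<z_i<2$. In that case $i\ge s$ and $\xi_i^2\le4\zeta_i$. Summing the geometric series gives $X\le S+4/\eta$.

Next, sum the inequality

$$\xi_i^2-\xi_{i-1}^2\le2m(\xi_i-\xi_{i-1})^2+\xi_{i-1}^2/m$$

over $2\le i\le s$. This gives $\frac14<\xi_s^2\le2S$. Hence $S>\frac18$ and $X\le8193S$, so $w^T\nabla\Phi(z)\ge S/2$.

Finally, $\|w\|^2\le mX$ yields $\sqrt m\,\|\nabla\Phi(z)\|\ge\frac12\sqrt{S/8193}>1/600$. □

**Theorem 4.1** (Lower bound) *There is an absolute constant $c_0>0$ with the following property. Let $M,t,\delta,\varepsilon>0$ and $\gamma\ge0$, and suppose that $\ell=\gamma+t\varepsilon$ satisfies*
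$$\varepsilon^2/(c_0\delta)\le\ell\le c_0M.$$
*Then there is an integer $T\ge c_0\sqrt{M\ell}\,\delta\varepsilon^{-2}$ such that every deterministic method using values and gradients has $\|g\|>\varepsilon$ at its first $T$ evaluation points on some $f\in C^2(R^{2T})$. This function satisfies* H1 *and* H2 *everywhere, and $f(x_0)-f^*\le\delta$.*

*Proof* Let $\bar f(u)=\Phi(z)$, where $z=\mathbf 1-\sqrt m\,u$. Then

$$\min\bar f=0,\qquad\bar f(0)\le bT/m,\qquad-bI\preceq\nabla^2\bar f\preceq6bm^2I.$$

Where $\max_iz_i\le\frac12$, we have $\nabla^2\bar f\succeq I$. Elsewhere $\|\nabla\bar f\|>1/600$, by Lemma 4.1.

Choose $\alpha,\kappa>0$ with $\alpha\kappa=600\varepsilon$ and $\alpha\kappa^2=\ell/b$, so that $\alpha=600^2b\varepsilon^2/\ell$. Set

$$m=\bigl\lfloor\sqrt{M/(6\ell)}\bigr\rfloor,\qquad T=m\bigl\lfloor\delta/(\alpha b)\bigr\rfloor.$$

For small $c_0$, both integer parts are positive and $T$ has the stated size.

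For a $2T\times T$ matrix $V$ with orthonormal columns, define

$$f(x)=\alpha\bar f\bigl(\kappa V^T(x-x_0)\bigr).$$

Then H1 holds and $f(x_0)-f^*\le\delta$. At every point, either $\nabla^2f\succeq0$, or both $\|g\|>\varepsilon$ and $\nabla^2f\succeq-\ell I$. This gives H2.

It remains to choose $V$. Because $U'(1)=0$, if $u_i=0$ for all $i\ge j$, then $\partial_i\bar f(u)=0$ for all $i>j$. When the method chooses its $j$th point $x^{(j)}$, choose column $j$ of $V$ orthogonal to the earlier columns and to $x^{(1)}-x_0,\dots,x^{(j)}-x_0$. This is possible in $R^{2T}$ for $j\le T$.

The value and gradient at $x^{(j)}$ then depend only on the first $j$ columns, so all answers are consistent with the final $V$. Each of the $T$ points has $z_T=1$, and hence $\|g\|>\varepsilon$. □

*Remark 4.1* The same function shows that the factor $\sqrt{tR}$ in Theorem 3.2 is necessary. Take $\gamma=0$, $\mu=\varepsilon^2/(2\delta)$ and $R=\delta/\varepsilon$.

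Where $\max_iz_i>\frac12$, we have $\|g\|^2>\varepsilon^2\ge2\mu f$ on $L(x_0)$. Elsewhere $\bar f$ coincides with a quadratic that has minimum zero and Hessian at least $I$. There $\|g\|^2\ge2(\ell/b)f\ge2\mu f$. So both $\|g\|^2\ge2\mu(f-f^*)$ and $f-f^*\le R\|g\|$ hold on $L(x_0)$, while

$$T\ge c_0R\sqrt{Mt/\varepsilon}=\frac{c_0}{\sqrt2}\sqrt{tRM/\mu}.$$

*Remark 4.2* Suppose instead that $\nabla^2f\succeq-\omega(\|g\|)I$ on $R^n$, where $\omega$ is nonnegative, nondecreasing and concave, and $\omega(\varepsilon)>0$. Then (2) holds with $\gamma=\omega(\varepsilon)$ and $t=\omega(\varepsilon)/\varepsilon$. Conversely, the function of Theorem 4.1 with $\ell=\omega(\varepsilon)$ satisfies this hypothesis.

In the range of Theorem 4.1, the deterministic dimension-free complexity is therefore $\sqrt{M\omega(\varepsilon)}\,\delta\varepsilon^{-2}$, up to logarithms. For $\omega(s)=s^a$ with $0<a\le1$, its order is $\varepsilon^{-2+a/2}$.

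## 5 Conclusions

A shift proportional to the gradient norm defines a class of curved valleys in which acceleration works globally. For this class, Theorems 3.1 and 4.1 determine the deterministic dimension-free gradient complexity up to logarithms. Theorems 3.2 and 3.3 carry Nesterov's rates over to gradient dominated members of the class and to convex functions in unknown regular coordinates.

The results are theoretical. The method needs $M$, $\gamma$ and $t$, its absolute constants are large, and we report no numerical experiments. We do not know whether some logarithmic overhead is unavoidable under (2), or whether a BFGS method such as that of [1] can attain these bounds.
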